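\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\title{Optimal private aggregation in every direction via ellipsoidal winsorizing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a differentially private winsorized mean for vectors with unknown covariance, two moments and adversarial contamination. Its error in each direction scales with the standard deviation in that direction, down to a chosen resolution. We prove a deviation bound and a lower bound that agree up to a universal constant, jointly in the sample size, dimension, effective dimension, contamination, confidence, privacy budget and looseness $\kappa$ of the input bounds. Both pure and zero-concentrated privacy are covered. For example, when $d\ge2$ and $\kappa\ge Cd^2$, the optimal Mahalanobis error from $n$ clean points is of order $d\sqrt{\log\kappa/(n\varepsilon)}$ under the former and $d^{3/4}(\log\kappa/\rho)^{1/4}/\sqrt n$ under the latter. The estimator makes $O(\log\kappa)$ passes over the data. In one dimension, $\log\kappa$ becomes $\log\log\kappa$, again with a matching lower bound. These results sharpen the main theorem of Ramsay and Spicker (2025) and extend it to every dimension.
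\end{abstract}

\section{Introduction}
In subsample-and-aggregate \citep{NRS07}, a statistic is evaluated on disjoint blocks of the data and the results are averaged privately. The analyst rarely knows the scale or the tails of the block estimates, and some blocks may be corrupted. \citet{RS25} designed the private modified winsorized (PMW) mean for this situation. Their main theorem bounds its error by a multiple of the unknown standard deviation, under two moments and adversarial contamination.

That theorem has four limitations: (i) it is univariate, (ii) it needs the privacy budget to exceed a constant, (iii) it needs certain extreme quantiles of the population to be separated, and (iv) its error grows with the logarithm of the input bounds. The first is the most serious, and its authors leave the multivariate problem open. Block estimates such as regression coefficients are often strongly correlated. A contrast between them can then be far less variable than any coordinate, and noise calibrated to the coordinates will drown it.

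We develop an aggregator, the \emph{private ellipsoidal winsorized mean}, which is accurate for all contrasts at once. It privately learns an ellipsoid holding most of the data, pulls the remaining points onto it, and averages. We show that its error is minimax optimal, with no logarithmic gap. A univariate refinement deals with (ii)--(iv) in the original setting.

\subsection{Related work}
In one dimension, \citet{KSU20} found the private minimax rate under a known moment bound, and \citet{BS19} studied trimmed means with loosely bounded variance. The closest work to our univariate result is that of \citet{DY23}. They find a private median and then a clipping radius on a logarithmic scale, and they obtain iterated logarithms in upper bounds and in a lower bound for empirical means. We follow their plan. Their results concern pure privacy and clean data; ours add contamination, concentrated privacy and the optimal joint dependence on all parameters.

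In higher dimensions, \citet{KSU20} and \citet{HKM22} control the Euclidean error in terms of a known bound on the covariance. The balloon mean of \citet{R26} is a multivariate successor of the PMW mean, whose theory assumes an elliptical population with known covariance. Estimators that adapt to an unknown covariance are available under approximate privacy with more than two moments \citep{BGSUZ21,LKO22,DHK23,BHS23}, and under pure privacy for Gaussian data \citep{AUZ23,ABMT25}.

The closest work to our multivariate result is nonprivate. Under two moments, \citet{CC23} attain Mahalanobis error $\sqrt{d\log(1/\delta)/n}+\sqrt{d\eta}$ with an estimator based on Helly's theorem. They also prove the lower bounds $\sqrt{d\log(1/\delta)/(n\log d)}$ and $\sqrt{d\eta}$. The two nonprivate terms of our lower bound are therefore theirs in the case of full effective dimension, and we use their idea of comparing distributions whose covariances nearly degenerate in different directions. The general reduction of \citet{AUZ23} offers a route from their estimator to a purely private one, but it does not supply an efficient algorithm or the smaller rate under concentrated privacy.

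Our ellipsoid is a regularized M-estimator of scatter \citep{M76}, computed after appending a constant coordinate as in \citet{KT91}. We count the clipped points by a trace argument, as \citet{CLMMPS15} do for leverage scores. Learning an ellipsoid privately in rounds goes back to \citet{KLSU19} and \citet{BDKU20}; see \citet{MS25} and \citet{CLRS25} for versions beyond Gaussian data. \citet{DN25} obtain optimal spectral error for one purely private covariance release using additive noise. We use multiplicative noise that can be sampled exactly and serves both notions of privacy.

\subsection{Contributions}
The paper has four main results. (i) We give a fast private estimator with a deviation bound in all directions, which adapts to the covariance and to its effective dimension (Theorem~\ref{thm:main}). (ii) We prove a matching lower bound (Theorem~\ref{thm:lower}). (iii) We strengthen the univariate theorem of \citet{RS25} to its optimal form (Theorem~\ref{thm:uni}). (iv) We deduce a simultaneous guarantee for all contrasts in subsample-and-aggregate (Corollary~\ref{cor:ssa}). The privacy analysis of matrix $F$ noise (Lemma~\ref{lem:Fpriv}) may be useful elsewhere.

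\section{Preliminary material}
\subsection{Problem statement}
We write $|x|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $\|x\|_A=(x^\top A^{-1}x)^{1/2}$ for $A\succ0$. Minima and maxima are denoted by $\wedge$ and $\vee$, and $\psi(t)=(-1)\vee(t\wedge1)$. The letters $c,C,C_0,C_1$ denote positive universal constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants. The failure probability is $\delta\in(0,1)$, and $L=\log(6/\delta)$.

\begin{condition}\label{cond:model}
The vectors $X_1,\dots,X_n\in\re^d$ are independent with common distribution $F$, mean $\mu$ and finite covariance $\Sigma$. An adversary, who may randomize, inspects them and replaces at most $\eta n$. We observe the result, $X_1',\dots,X_n'$.
\end{condition}

Fix a resolution $r>0$ and put $\Sigma_r=\Sigma+r^2I$. Our loss is $\|\tilde\mu-\mu\|_{\Sigma_r}$. It is at most $t$ exactly when
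\begin{equation}\label{eq:loss}
|v^\top(\tilde\mu-\mu)|\le t\sqrt{v^\top\Sigma v+r^2|v|^2}\qquad\text{for all }v\in\re^d .
\end{equation}
If $\Sigma\succeq r^2I$, this is the Mahalanobis loss up to a factor $\sqrt2$. Singular covariances are also allowed.

\subsection{Differential privacy}
Two datasets of size $n$ are adjacent if they differ in one entry. Let $\D_\alpha$ be the R\'enyi divergence of order $\alpha$.

\begin{definition}
A mechanism satisfies pure differential privacy ($\varepsilon$-PDP) if its output laws $P,Q$ on any two adjacent datasets obey $P(E)\le e^\varepsilon Q(E)$ for all events $E$. It satisfies zero-concentrated differential privacy ($\rho$-zCDP) if they obey $\D_\alpha(P\|Q)\le\alpha\rho$ for all $\alpha>1$.
\end{definition}

We take $0<\varepsilon,\rho\le1$; a larger budget can be lowered to $1$. We treat the two notions together. ``Private'' means $\varepsilon$-PDP or $\rho$-zCDP according to the case, and
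\[
\pi(x)=x/\varepsilon\quad\text{(PDP)},\qquad\qquad \pi(x)=\sqrt{x/\rho}\quad\text{(zCDP)}.
\]

\begin{proposition}[see \citealp{BS16,HT10}]\label{prop:dp}
Both notions survive post-processing, and budgets add under adaptive composition. An $\varepsilon$-PDP mechanism is $\varepsilon^2/2$-zCDP. For datasets differing in $m$ entries, the defining inequalities hold with $m\varepsilon$ and $m^2\rho$. Finally, let $Z\in\re^q$ have density proportional to $e^{-\varepsilon|z|/4}$ (PDP) or law $\mathcal N(0,4I/\rho)$ (zCDP). Adding $Z$ to a statistic that moves by at most $2$ in Euclidean norm between adjacent datasets uses half of the budget.
\end{proposition}

In the two cases, $\E e^{\varepsilon|Z|/8}=2^q$ and $\E e^{\rho|Z|^2/16}=2^{q/2}$. Markov's inequality gives
\begin{equation}\label{eq:Z}
\Pr\{|Z|>8\pi(q+L)\}\le e^{-L}.
\end{equation}

\subsection{Ramsay and Spicker's private modified winsorized mean}
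The PMW mean, a private form of the estimator of \citet{LM21}, clips univariate data at two private quantiles. These are found on a geometric grid of ratio $\beta>1$, starting from bounds $\ell<u$. Let $K_0=(u-\ell)\beta/(\beta-1)$, let $\sigma^2$ be the variance, and let $\xi_p$ be the $p$th quantile of $F$. The clipping level is $\zeta_0\asymp\eta+(L+\log(K_0\vee1))/n$. Theorem~1 of \citet{RS25} bounds the error, with probability $1-\delta$, by a constant times
\begin{equation}\label{eq:RS}
\sigma\sqrt{\frac{\log(4K_0/\delta)}{n}}+\sigma\sqrt\eta+\frac{\sigma}{\sqrt n\,\varepsilon_3}.
\end{equation}
Here $\varepsilon_3$, or $\sqrt{\rho_3}$ under zCDP, comes from the budget of the averaging step. The hypotheses include that the quantile budgets exceed $3/56$, that $\ell\le\xi_{5\zeta_0/4}$ and $u\ge\xi_{1-5\zeta_0/4}$, and that $\beta-1<(\xi_{5\zeta_0/4}-\xi_{3\zeta_0/4})/(u-\xi_{5\zeta_0/4}+1)$.

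\subsection{Private scatter and quantile estimation}
We need two tools, whose properties are proved in Appendices~\ref{app:F} and~\ref{app:uni}. The first releases a matrix with small \emph{relative} error. For integers $\nu\ge q\ge2$, let $G_1,G_2$ be independent $q\times q$ Wishart matrices with $\nu$ degrees of freedom and identity scale. The law of $W=G_2^{-1/2}G_1G_2^{-1/2}$ is the matrix $F$ distribution, denoted $\mathsf F_\nu$. For $N\succ0$, let $f_N$ be the density of $N^{1/2}WN^{1/2}$.

\begin{lemma}\label{lem:Fpriv}
Let $N=N_0+yy^\top$ and $N'=N_0+y'y'^\top$, where $N_0\succ0$ and $\|y\|_{N_0}^2,\|y'\|_{N_0}^2\le a$. Then $|\log(f_N/f_{N'})|\le\nu a$, and $\D_\alpha(f_N\|f_{N'})\le5\alpha\nu a^2$ for all $\alpha>1$.
\end{lemma}

\begin{lemma}\label{lem:Facc}
There is a constant $C_0$ such that, if $W_1,\dots,W_T\sim\mathsf F_\nu$ are independent and $\nu\ge C_0(q+L/T)$, then $\sum_{t=1}^T\|\log W_t\|_{\mathrm{op}}\le T/20$ with probability at least $1-e^{-L}$.
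\end{lemma}

The second tool is the noisy bisection of \citet{BZ74}, run with randomized answers.

\begin{lemma}\label{lem:search}
Let $J=\lceil1000(L+\log(b-a+2))\rceil$ and $4\pi(J)\le m<n/2$. There is a mechanism that uses a quarter of the budget and, given $y_1,\dots,y_n\in[a,b]$, returns $y$ such that, with probability at least $1-e^{-L}$,
\[
\#\{i:y_i>y+1\}\le3m\qquad\text{and}\qquad\#\{i:y_i>y-1\}\ge m .
\]
\end{lemma}

\section{A new differentially private mean estimator}
Besides $\delta$ and the budget, the estimator takes the resolution $r$, a loose bound $R\ge3r$, and a winsorizing level $k>0$. Put
\[
\kappa=R/r,\quad q=d+1,\quad T=\lceil420\log\kappa\rceil,\quad \nu=\lceil C_0(q+L/T)\rceil,\quad \lambda=\frac{n}{k\kappa^2}.
\]
Lift the data to $z_i=(1,X_i'/R)\in\re^q$. For $A\succ0$, the map $\phi_A(z)=z/(1\vee\|z\|_A)$ winsorizes to the ellipsoid $\{\|z\|_A\le1\}$. Define
\[
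\Phi(A)=\lambda I+\frac1k\sum_{i=1}^n\phi_A(z_i)\phi_A(z_i)^\top,\qquad \Psi(A)=\frac A4+\Phi(A).
\]

\begin{definition}\label{def:est}
The private ellipsoidal winsorized mean $\tilde\mu$ is computed as follows, starting from $A_0=B_0=(n/k)I$.
\begin{enumerate}
\item For $t=1,\dots,T$, draw $W_t\sim\mathsf F_\nu$ and set $A_t=\Psi(A_{t-1})^{1/2}W_t\Psi(A_{t-1})^{1/2}$.
\item For $j=1,\dots,T$, set $B_j=\big\{\frac2T\sum_{t=1}^T(B_{j-1}+A_t)^{-1}\big\}^{-1}$. Let $B=B_T$.
\item With $Z$ as in Proposition~\ref{prop:dp}, form $S=(S_0,\dots,S_d)=\sum_{i=1}^n\phi_B(z_i)+B^{1/2}Z$. Return $\tilde\mu=R\,(S_1,\dots,S_d)/S_0$.
\end{enumerate}
\end{definition}

The cost is $O(nd^2\log\kappa+d^3\log^2\kappa)$ arithmetic operations and draws from standard univariate laws. (Cholesky factors may replace square roots, by rotation invariance.) Accuracy requires one further condition.

\begin{condition}\label{cond:bounds}
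We have $|\mu|\le R$, $\Sigma\preceq R^2I$ and $\tr(\Sigma\Sigma_r^{-1})\le s$, where $s$ is an integer with $1\le s\le d\wedge\kappa$.
\end{condition}

The number $s$ is an effective dimension. The trace is at most the rank of $\Sigma$, so $s=d$ is always admissible once $R\ge dr$. Let
\[
\zeta_s=\eta+\frac{L}{n\log(1+s)}+\frac{\pi(L+d\log\kappa)}{n}.
\]

\begin{theorem}\label{thm:main}
There are constants $c,C$ with the following property. If $k\ge C\pi(L+d\log\kappa)$, then $\tilde\mu$ is private. If Conditions~\ref{cond:model} and~\ref{cond:bounds} hold and $Cn\zeta_s\le k\le cn/s$, then $\|\tilde\mu-\mu\|_{\Sigma_r}\lesssim\sqrt{sk/n}$ with probability at least $1-\delta$. For $k=Cn\zeta_s$, this reads
\begin{equation}\label{eq:main}
\|\tilde\mu-\mu\|_{\Sigma_r}\lesssim\sqrt{s\eta}+\sqrt{\frac{sL}{n\log(1+s)}}+\sqrt{\frac{s\,\pi(L+d\log\kappa)}{n}} .
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. We find matrices $V\preceq U$ such that $V$ leaves $O(sk)$ points outside its ellipsoid, while $U$ is a multiple of the regularized second moment matrix. The map $\Psi$ pushes every matrix towards the interval between them. We do not require each round to succeed, since that would multiply $L$ by $\log\kappa$. Instead, nine tenths of the $A_t$ lie in the interval, and Step~2 acts as a median of matrices. It is a fixed point iteration for the log-determinant mean of \citet{CM12}.

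The next theorem shows that every term of \eqref{eq:main} is needed when $d\ge2$.

\begin{theorem}\label{thm:lower}
Let $\delta\le1/8$, let $1\le s\le d$, and let $\kappa\ge Cs^2$ for a sufficiently large constant $C$. Suppose a private estimator $\hat\mu$ satisfies $\Pr\{\|\hat\mu-\mu\|_{\Sigma_r}\le t\}\ge1-\delta$ whenever Conditions~\ref{cond:model} and~\ref{cond:bounds} hold. Then
\[
t\gtrsim1\wedge\sqrt{s\zeta_s}\quad\text{if }d\ge2,\qquad
t\gtrsim1\wedge\sqrt{\eta+\frac{L+\pi(L+\log\log\kappa)}{n}}\quad\text{if }d=1 .
\]
Moreover, $t\le1$ forces $n\gtrsim\pi(\log\kappa)$. For $s=d$, the same conclusions hold for the loss $\|\hat\mu-\mu\|_\Sigma$ over the subclass with $\Sigma\succeq r^2I$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{remark}[Sample complexity]
Take $s=d\ge2$, $\kappa\ge Cd^2$, $\eta=0$ and $\delta=1/8$. The sample size necessary and sufficient for a small Mahalanobis error $t$ is of order
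\[
\frac{d^2\log\kappa}{\varepsilon t^2}\quad\text{(PDP)},\qquad\qquad\frac{d^{3/2}\sqrt{\log\kappa}}{\sqrt\rho\,t^2}\quad\text{(zCDP)}.
\]
With known covariance, the dependence on $d$ is linear up to logarithms \citep{KSU20}. Under two moments, the cost of not knowing the covariance thus multiplies $1/t^2$, and does not fade as $t\to0$.
\end{remark}

\begin{remark}[On choosing $k$]
Definition~\ref{def:est} does not involve $s$. The choice $k=Cn\zeta_1$ is valid for every $s$ with $sk\le cn$. Under PDP we have $\zeta_1\asymp\zeta_s$, so one estimator is optimal for all these effective dimensions together. Under zCDP, this choice loses only the factor $\log(1+s)$ in the middle term of \eqref{eq:main}.
\end{remark}

\begin{remark}[Scope]
Theorem~\ref{thm:lower} concerns loose bounds, $\kappa\ge Cs^2$. For bounded $\kappa$ our loss is Euclidean, and the estimators of \citet{KSU20} and \citet{HKM22} can be more accurate. We make no claim of optimality for Euclidean loss. Our constants are large, and we have not tuned them or studied the estimator numerically.
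\end{remark}

\section{A sharper univariate estimator}
When $d=1$ there is no orientation to learn, and the dependence on the input bounds can be reduced exponentially. Take bounds $\ell<u$, a grid width $\gamma>0$ and a level $\zeta$. Put $K=3\vee\{(u-\ell)/\gamma\}$ and $k=C_1n\zeta$, where $C_1$ is a large constant. Let $x_i$ be the projection of $X_i'$ onto $[\ell,u]$.
\begin{enumerate}
\item Apply Lemma~\ref{lem:search} to the $x_i/\gamma$ with $m=n/4$. Multiply the output by $\gamma$ and project it onto $[\ell,u]$ to obtain a center $\theta$.
\item Apply Lemma~\ref{lem:search} to $y_i=\log(1\vee|x_i-\theta|/\gamma)\in[0,\log K]$ with $m=k$. From its output $y$, form the radius $w=\gamma e^{y+1}$.
\item Return $\tilde\mu_1=\theta+(w/n)\{\sum_i\psi((x_i-\theta)/w)+Z\}$, with $Z\in\re$ as in Proposition~\ref{prop:dp}.
\end{enumerate}

\begin{theorem}\label{thm:uni}
There are constants $c,C$ such that $\tilde\mu_1$ is private whenever
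\[
\eta+\frac{L+\pi(L+\log\log K)}{n}\le\zeta\le c\qquad\text{and}\qquad n\ge C\pi(L+\log K).
\]
If in addition Condition~\ref{cond:model} holds with variance $\sigma^2$, and $F([\ell,u])\ge1-\zeta$, then with probability at least $1-\delta$,
\[
|\tilde\mu_1-\mu|\lesssim\sigma\sqrt\zeta+\gamma\zeta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:uni}. Under Condition~\ref{cond:bounds}, take $u=-\ell=R\sqrt{2/\zeta}$ and $\gamma=r/\sqrt\zeta$. Then $K=\sqrt8\kappa$, Markov's inequality gives $F([\ell,u])\ge1-\zeta$, and the error is $O((\sigma+r)\sqrt\zeta)$. By Theorem~\ref{thm:lower}, both this error, at the smallest permitted $\zeta$, and the sample size requirement are optimal.

\begin{remark}[Comparison with the PMW mean]
The hypotheses behind \eqref{eq:RS} give $F([\ell,u])\ge1-5\zeta_0/2$ and, by Chebyshev's inequality, $\beta-1\lesssim\sigma/\sqrt{\zeta_0}$. When $\zeta_0$ is below a small constant, Theorem~\ref{thm:uni} with $\gamma=(\beta-1)/\beta$ and $\zeta\asymp\zeta_0$ therefore recovers their rate. It also permits arbitrarily small budgets, tied quantiles and much smaller $\zeta$. For instance, fix $F$ and $\delta$, let $\eta=0$, and let $u=-\ell$ and $1/(\beta-1)$ be large powers of $n$, as \citet{RS25} suggest. Then \eqref{eq:RS} has order $\sigma\sqrt{\log n/n}+\sigma/(\sqrt n\varepsilon_3)$, whereas our PDP bound is $\sigma\sqrt{\log\log n/(n\varepsilon)}$.
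\end{remark}

\section{Improved subsample-and-aggregate}
Divide independent, identically distributed records into $m$ blocks of equal size, without looking at them. Evaluate an $\re^d$-valued estimator of a parameter $\vartheta$ on each block. Let $\mu$ and $\Sigma$ be its mean and covariance on a clean block, and let $\tilde\vartheta$ be the result of applying Definition~\ref{def:est} to the $m$ estimates.

\begin{corollary}\label{cor:ssa}
Suppose at most $b$ records are corrupted. Compute $\zeta_s$ with $n=m$ and $\eta=b/m$, and take $k=Cm\zeta_s$. Then $\tilde\vartheta$ is private. If Condition~\ref{cond:bounds} holds and $k\le cm/s$, then with probability at least $1-\delta$,
\[
|v^\top(\tilde\vartheta-\vartheta)|\lesssim|v^\top(\mu-\vartheta)|+\sqrt{s\zeta_s\;v^\top\Sigma_rv}\qquad\text{for all }v\in\re^d .
\]
\end{corollary}

\begin{proof}
Each record affects at most one block estimate. Apply Theorem~\ref{thm:main}, \eqref{eq:loss} and the triangle inequality.
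\end{proof}

Each contrast, even one chosen after the release, is thus governed by its own bias and variance. The bias is that of a clean block, so the block estimator need not be robust as long as $b$ is small compared with $m/s$.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use two concentration inequalities. If $b_1,\dots,b_n\in[0,1]$ are independent, then $\E e^{\sum b_i}\le e^{2\sum\E b_i}$, and so
\begin{equation}\label{eq:chernoff}
\Pr\Big\{\sum b_i>2\sum\E b_i+L\Big\}\le e^{-L}.
\end{equation}
Next, let $\Gamma=\sup_f\sum_if(X_i)$, where the $X_i$ are i.i.d.\ and $f$ ranges over a separable class of centered functions bounded by $1$. If $v_0\ge n\sup_f\E f(X_1)^2+2\E\Gamma$, then Bousquet's inequality \citep[Theorem~12.5]{BLM13}, together with $(1+x)\log(1+x)-x\ge\frac x2\log(1+x)$, gives
\begin{equation}\label{eq:bousquet}
\Pr\{\Gamma\ge\E\Gamma+x\}\le\exp\{-\tfrac x2\log(1+x/v_0)\},\qquad x>0 .
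\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Privacy.} Fix $A=A_{t-1}$ and two adjacent datasets. Let $N_0\succeq A/4$ be $\Psi(A)$ with the term of the differing entry removed. For either dataset, that term is $yy^\top$ with $y=\phi_A(z)/\sqrt k$, so $\|y\|_{N_0}^2\le4/k$. By Lemma~\ref{lem:Fpriv} and composition, Step~1 is $(4T\nu/k)$-PDP and $(80T\nu/k^2)$-zCDP. Since $T\nu\lesssim L+d\log\kappa$, it uses at most half of the budget when $C$ is large. Step~2 is post-processing. The statistic $B^{-1/2}\sum_i\phi_B(z_i)$ moves by at most $2$, so Step~3 uses the other half.

\medskip\noindent\emph{Notation.} Rescale so that $R=1$ and $r=1/\kappa$. Let $z_i^\circ=(1,X_i)$ and $\bar z=(1,\mu)$, and put
\[
M=\E z_1^\circ z_1^{\circ\top}=\bar z\bar z^\top+\diag(0,\Sigma),\qquad\Lambda=M+r^2I,\qquad U=\frac{32sn}{k}\Lambda .
\]
Then $r^2I\preceq\Lambda\preceq4I$ and $\lambda I\preceq U/32$. Since $\Lambda$ dominates both $\bar z\bar z^\top$ and $\diag(0,\Sigma)+r^2I$, we have $\tr(\Lambda^{-1}M)\le1+s\le2s$. Let $P$ be the orthogonal projection onto the eigenspaces of $M$ with eigenvalue at most $r^2$. The inequality $1\wedge x\le2x/(1+x)$ gives
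\begin{equation}\label{eq:P}
\tr(I-P)+\tr(PM)/r^2\le4s .
\end{equation}
Let $\mathcal V=\{v:v^\top Uv=1\}$ and $h(t)=st^2\wedge|t|\wedge1$. The function $h$ is $2$-Lipschitz, and
\begin{equation}\label{eq:h}
t^2\wedge1\le h(t)\le|t|\wedge1\le h(t)+1/s .
\end{equation}
Because $\pi(d)\ge\sqrt s$, a large $C$ ensures that $k\ge128^2\sqrt s$, $k\ge32\eta n$ and $k\log(1+s)\ge512L$.

\medskip\noindent\emph{A good event.} Put $b_i=1\wedge(|Pz_i|^2/\lambda)$. We claim that, with probability at least $1-3e^{-L}$,
\begin{equation}\label{eq:good}
\sup_{v\in\mathcal V}\sum_ih(v^\top z_i)\le\frac k8,\qquad
\sup_{v\in\mathcal V}\Big|\sum_i\psi(v^\top z_i)-nv^\top\bar z\Big|\le\frac k4,\qquad
\sum_ib_i\le10sk .
\end{equation}
For $g\in\{h,\psi\}$, let $\Gamma_g=\sup_{v\in\mathcal V}\sum_i\{g(v^\top z_i^\circ)-\E g(v^\top z_i^\circ)\}$. Symmetrization and contraction, with independent random signs $\epsilon_i$, give
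\[
\E\Gamma_g\le4\,\E\Big\|\sum_i\epsilon_iz_i^\circ\Big\|_U\le4\sqrt{n\tr(U^{-1}M)}\le\sqrt k .
\]
Also $|g(t)|\le|t|$, and $n\E(v^\top z_1^\circ)^2\le k/(32s)$ on $\mathcal V$. Apply \eqref{eq:bousquet} to $\Gamma_g/2$ with $v_0=k/(128s)+\sqrt k$ and $x=k/64$. Here $x/v_0\ge s\wedge(\sqrt k/128)\ge s^{1/4}$, so the failure probability is at most $\exp\{-k\log(1+s)/512\}\le e^{-L}$. Outside these two failures, $\Gamma_g\le\sqrt k+k/32\le k/16$ for both choices of $g$.

Now $n\E h(v^\top z_1^\circ)\le k/32$, and $|\psi(t)-t|\le t^2$ gives $n|\E\psi(v^\top z_1^\circ)-v^\top\bar z|\le k/32$. Corruption changes the two sums by at most $k/32$ and $k/16$, respectively. As $\psi$ is odd and $\mathcal V$ is symmetric, the first two bounds in \eqref{eq:good} follow. For the third, the clean version of $\sum b_i$ has mean at most $n\tr(PM)/\lambda\le4sk$, by \eqref{eq:P}. Hence \eqref{eq:chernoff} gives $\sum b_i\le8sk+L+\eta n\le10sk$, proving the claim.

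Write $\omega_t=\|\log W_t\|_{\mathrm{op}}$. By Lemma~\ref{lem:Facc} and \eqref{eq:Z}, with probability at least $1-5e^{-L}\ge1-\delta$ we have \eqref{eq:good}, $\sum_t\omega_t\le T/20$ and $|Z|\le k$. The rest of the proof is deterministic on this event.

\medskip\noindent\emph{Two barriers.} The weight $1/(1\vee\|z\|_A^2)$ is nondecreasing in $A$, and it grows by a factor of at most $a$ when $A$ is multiplied by $a\ge1$. Thus $\Phi$ and $\Psi$ preserve $\preceq$, and
\begin{equation}\label{eq:subhom}
\Psi(aA)\preceq a\Psi(A),\qquad\Psi(A/a)\succeq\Psi(A)/a\qquad(a\ge1).
\end{equation}
For $v\in\mathcal V$ we have $|v^\top\phi_U(z)|\le|v^\top z|\wedge1$. By \eqref{eq:h} and \eqref{eq:good}, $v^\top\Phi(U)v\le1/32+1/8$. Therefore $\Phi(U)\preceq U/4$ and $\Psi(U)\preceq U/2$.

The iterates of $A\mapsto\Phi(A)/2$ starting at $U$ decrease and stay above $\lambda I/2$. By continuity, their limit $V\preceq U$ satisfies $\Phi(V)=2V$. In particular $\Psi(V)\succeq2V$.

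We next show that few points are large relative to $V$. Let $N=k^{-1}\sum_{i:b_i<1}\phi_V(z_i)\phi_V(z_i)^\top$, so that $2V\succeq N+\lambda I$. The matrix $N(N+\lambda I)^{-1}$ is dominated by both $I$ and $N/\lambda$. Splitting its trace along $I-P$ and $P$ gives
\[
\sum_{i:b_i<1}\|\phi_V(z_i)\|_V^2=k\tr(V^{-1}N)\le2k\tr(I-P)+\frac{2k}{\lambda}\tr(PN)\le8sk+2\sum_{i:b_i<1}b_i .
\]
Every other index has $\|\phi_V(z_i)\|_V^2\le1=b_i$. Consequently,
\begin{equation}\label{eq:count}
\sum_i\big(1\wedge\|z_i\|_V^2\big)\le28sk .
\end{equation}

\medskip\noindent\emph{Most iterates lie between the barriers.} Let $g_t$ be the least $g\ge0$ such that $e^{-g}V\preceq A_t\preceq e^gU$. We have $V\preceq U\preceq128sA_0$ and $A_0\preceq\kappa^2U$. As $s\le\kappa$ and $\kappa\ge3$, it follows that $g_0\le7\log\kappa\le T/60$. By \eqref{eq:subhom} and the barrier inequalities,
\[
2e^{-g_{t-1}}V\preceq\Psi(A_{t-1})\preceq\tfrac12e^{g_{t-1}}U .
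\]
Since $A_t$ lies between $e^{-\omega_t}\Psi(A_{t-1})$ and $e^{\omega_t}\Psi(A_{t-1})$, we get $g_t\le0\vee(g_{t-1}-\log2+\omega_t)$. Hence $g_t-g_{t-1}\le\omega_t-\mathbf 1\{g_t>0\}\log2$. Summing over $t$,
\[
\#\{1\le t\le T:g_t>0\}\le\frac{T/60+T/20}{\log2}\le\frac T{10}.
\]
At least $9T/10$ of the iterates therefore satisfy $V\preceq A_t\preceq U$.

\medskip\noindent\emph{Combining the iterates.} Suppose $V/a\preceq B_{j-1}\preceq aU$. If $g_t=0$, then $U^{-1}/(a+1)\preceq(B_{j-1}+A_t)^{-1}\preceq V^{-1}$. For every $t$, we have $0\preceq(B_{j-1}+A_t)^{-1}\preceq aV^{-1}$. Averaging gives
\[
\frac{9}{5(a+1)}U^{-1}\preceq B_j^{-1}\preceq\Big(2+\frac a5\Big)V^{-1}.
\]
So $B_j$ satisfies the same bounds as $B_{j-1}$, with $a$ replaced by $2+5a/9$. Starting from $a=e^{g_0}$, we reach $a\le9/2+(5/9)^Te^{T/60}\le6$. Thus $V/6\preceq B\preceq6U$.

\medskip\noindent\emph{The winsorized sum.} Call $i$ clipped if $\|z_i\|_B>1$. A clipped index has $\|z_i\|_V^2>1/6$, so there are at most $168sk$ of them by \eqref{eq:count}. Fix $v\in\mathcal V$, and put $t_i=v^\top z_i$ and $t_i'=v^\top\phi_B(z_i)$. These have the same sign, and $|t_i'|\le|t_i|\wedge\sqrt6$. If $i$ is not clipped, then $t_i'=t_i$ and $|t_i'-\psi(t_i)|\le2\cdot\mathbf 1\{|t_i|>1\}\le2h(t_i)$. If $i$ is clipped, then
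\[
|t_i'-\psi(t_i)|\le2(|t_i|\wedge1)\le2h(t_i)+2/s .
\]
Finally, $|v^\top B^{1/2}Z|\le3k$. Together with \eqref{eq:good}, these bounds give
\[
|v^\top(S-n\bar z)|\le k/4+336k+k/4+3k\le340k .
\]
Taking the supremum over $\mathcal V$ yields $\|S/n-\bar z\|_\Lambda\le e_0$, where $e_0=340\sqrt{32sk/n}$.

Test this inequality against $(1,0)$, and against $v=(-w^\top\mu,w)$ for $w\in\re^d$. The latter has $v^\top\bar z=0$ and $v^\top\Lambda v\le2w^\top\Sigma_rw$. We obtain
\[
|S_0/n-1|\le\sqrt2e_0,\qquad|S_0/n|\,|w^\top(\tilde\mu-\mu)|\le e_0\sqrt{2w^\top\Sigma_rw}.
\]
If $c$ is small, then $S_0/n\ge1/2$, and so $\|\tilde\mu-\mu\|_{\Sigma_r}\le2\sqrt2e_0$.
\end{proof}

\section{Privacy and accuracy of matrix $F$ noise}\label{app:F}
\begin{proof}[Proof of Lemma~\ref{lem:Fpriv}]
Given $G_2$, the matrix $W$ is Wishart with scale $G_2^{-1}$. Integrating out $G_2$ shows that $W$ has density proportional to $\det(W)^{(\nu-q-1)/2}\det(I+W)^{-\nu}$. A change of variables then gives, with a constant free of $N$,
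\[
f_N(Y)\propto\det(N)^{\nu/2}\det(Y)^{(\nu-q-1)/2}\det(N+Y)^{-\nu}.
\]
By the matrix determinant lemma,
\[
\Delta:=\log\frac{f_N(Y)}{f_{N_0}(Y)}=\frac\nu2\log\big(1+\|y\|_{N_0}^2\big)-\nu\log\big(1+\|y\|_{N_0+Y}^2\big).
\]
As $0\le\|y\|_{N_0+Y}\le\|y\|_{N_0}$, we have $|\Delta|\le\nu a/2$. The same holds for $\Delta'=\log(f_{N'}/f_{N_0})$, which proves the first claim.

Now let $Y\sim f_{N_0}$. Then $\|y\|_{N_0+Y}^2=\|y\|_{N_0}^2\,w^\top(I+W)^{-1}w$ for a fixed unit vector $w$. The matrices $(I+W)^{-1}$ and $Q=(G_1+G_2)^{-1/2}G_2(G_1+G_2)^{-1/2}$ have the same eigenvalues and rotation invariant laws, so they have the same law. Write $G_1+G_2=H^\top H$ and $G_2=H^\top\Pi H$, where $H$ is a $2\nu\times q$ standard Gaussian matrix and $\Pi$ projects onto $\nu$ coordinates. Then $w^\top Qw=|\Pi x|^2$, where $x=H(H^\top H)^{-1/2}w$ is uniform on the unit sphere of $\re^{2\nu}$.

The map $x\mapsto|\Pi x|^2$ is $1$-Lipschitz for the geodesic distance, so $\Delta$ is distributed as a $\nu a$-Lipschitz function on this sphere. A $1$-Lipschitz function $f$ there satisfies $\E e^{\theta(f-\E f)}\le e^{\theta^2/(4\nu-4)}$ for all real $\theta$ \citep{L01}. Hence, with $\varsigma^2=\nu a^2$,
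\[
\E e^{\theta(\Delta-\E\Delta)}\le e^{\theta^2\varsigma^2/2}.
\]
Since $\E e^\Delta=1$, we also have $-\varsigma^2/2\le\E\Delta\le0$. Both facts hold for $\Delta'$ too. H\"older's inequality, with exponents $(2\alpha-1)/\alpha$ and $(2\alpha-1)/(\alpha-1)$, gives
\[
(\alpha-1)\D_\alpha(f_N\|f_{N'})=\log\E e^{\alpha\Delta-(\alpha-1)\Delta'}\le\{(\alpha-1)+(2\alpha-1)^2\}\varsigma^2/2 .
\]
For $\alpha\ge2$, this yields $\D_\alpha\le(2\alpha+1)\varsigma^2$. For $1<\alpha<2$, use $\D_\alpha\le\D_2\le5\varsigma^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Facc}]
Let $m=\lceil\nu/500\rceil$. For a fixed unit vector $w$, we have $1/(w^\top G_2^{-1}w)\sim\chi^2_{\nu-q+1}$ \citep[Section~3.2]{M82}. Thus $w^\top Ww$ is a ratio of independent $\chi^2_\nu$ and $\chi^2_{\nu-q+1}$ variables, and
\[
\E(w^\top Ww)^m\le\Big(\frac{\nu+2m}{\nu-q-2m}\Big)^m .
\]
Now take $w$ uniform on the sphere and independent of $W$. Keeping only the top eigenvector gives $\E(w^\top Ww)^m\ge\E\|W\|_{\mathrm{op}}^m\,\E w_1^{2m}$, where
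\[
\frac1{\E w_1^{2m}}=\prod_{j=0}^{m-1}\frac{q+2j}{1+2j}\le\binom{m+q}{q}\le\{e(1+m/q)\}^q .
\]
Exchanging $G_1$ and $G_2$ shows that $W$ and $W^{-1}$ have identically distributed spectra. So $\omega=\|\log W\|_{\mathrm{op}}$ satisfies
\[
\frac1m\log\E e^{m\omega}\le\frac{\log2}{m}+\log\frac{\nu+2m}{\nu-q-2m}+\frac qm\log\{e(1+m/q)\}.
\]
As $\nu/q\to\infty$, the right side tends to $\log(502/498)<1/40$, uniformly in $q$. It is therefore at most $1/40$ when $C_0$ is large. By Markov's inequality, $\Pr\{\sum_t\omega_t>T/20\}\le e^{-mT/40}\le e^{-L}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Write $\Pr_F$ for the law of $\hat\mu$ on a clean sample from $F$. Let $g(m)=m\varepsilon$ (PDP) or $g(m)=2m^2\rho$ (zCDP). If $P,Q$ are the output laws on datasets differing in at most $m$ entries, then
\begin{equation}\label{eq:group}
P(E)^2\le e^{g(m)}Q(E).
\end{equation}
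This follows from Proposition~\ref{prop:dp}; under zCDP, use the Cauchy--Schwarz bound $P(E)^2\le e^{\D_2(P\|Q)}Q(E)$. Note that $g(m)\gtrsim x$ implies $m\gtrsim\pi(x)$.

\begin{lemma}\label{lem:transfer}
Let a discrete distribution $F$ have an atom of mass $p$ at $x\ne0$. Obtain $F^\theta$ by leaving mass $\theta p$ there and moving the rest of the atom to $0$. For any event $E$, put $a=0\vee(\Pr_F(E)-1/4)$. Then
(i) $\Pr_{F^0}(E)\ge e^{-g(4np)}a^2$;
(ii) $\Pr_{F^\theta}(E)\ge\theta^{4np}a$ for $0<\theta\le1$; and
(iii) if $4p\le\eta$, some corruption of a sample from $F^0$ gives $E$ probability at least $a$.
\end{lemma}

\begin{proof}
By Markov's inequality, a sample from $F$ has at most $4np$ points at $x$ with probability at least $3/4$. Such samples contribute at least $a$ to $\Pr_F(E)$. Moving all points at $x$ to $0$ turns a sample from $F$ into one from $F^0$, so \eqref{eq:group} and Jensen's inequality give (i). On these samples, the likelihood ratio of $F^\theta$ to $F$ is at least $\theta^{4np}$, which gives (ii). For (iii), the adversary reverses the coupling in (i), unless this needs more than $\eta n$ changes.
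\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale so that $R=1$. For the bounds on $t$, we may assume $0<t\le1/8$. Put
\[
b=\lceil s/2\rceil,\qquad p=64t^2/b\le1/b,\qquad m_0=\sqrt{p/(2b)},
\]
so that $t=\sqrt2\,bm_0/8$. The assumption on $\kappa$ gives $r^2\le1/(8b^2)$. Since $t^2\asymp sp$ and $\pi$ is subadditive, it suffices to bound $p$ below by each term separately.

Let $Y$ be a $(d-b)\times b$ matrix whose columns $y_j$ have norm at most $1$. Let $F_Y$ put mass $p$ at each point $(m_0/p)(e_j,y_j)$, $1\le j\le b$, where $e_j$ is the $j$th basis vector of $\re^b$, and put the remaining mass at $0$. Then $\E|X|^2\le1$ and $\Sigma$ has rank at most $b$. So Condition~\ref{cond:bounds} holds, and it continues to hold when mass is moved to $0$.

Split $\hat\mu=(\hat\mu^{(1)},\hat\mu^{(2)})\in\re^b\times\re^{d-b}$. Under $F_Y$, the first block of $X$ has mean $m_0\mathbf 1$ and covariance at most $I/(2b)$. Whenever the loss is at most $t$, \eqref{eq:loss} gives $|\hat\mu^{(1)}-m_0\mathbf 1|^2\le t^2/b=bm_0^2/32$, and hence
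\begin{equation}\label{eq:most}
\hat\mu_j\ge m_0/2\quad\text{for at least $7b/8$ indices }j\le b .
\end{equation}

\medskip\noindent\emph{Contamination and confidence.} Take $Y=0$. By \eqref{eq:most}, for some $j$ the event $E=\{\hat\mu_j\ge m_0/2\}$ has probability at least $(7/8)^2\ge3/4$. Reduce the $j$th atom to mass $\theta p$, where $0\le\theta\le1/(4b)$. Under the new distribution, a loss of at most $t$ implies
\[
\hat\mu_j\le\theta m_0+t\sqrt{\theta/(2b)+r^2}\le m_0/4+t/(2b)<m_0/2 .
\]
So $E$ now has probability at most $\delta$, under every allowed corruption. Parts (iii), (ii) and (i) of Lemma~\ref{lem:transfer} give, in turn,
\[
4p>\eta,\qquad\delta\ge(4b)^{-4np}/2,\qquad\delta\ge e^{-g(4np)}/4 .
\]
Since $\delta\le1/8$, we conclude that $np\gtrsim\eta n+L/\log(1+s)+\pi(L)$.

\medskip\noindent\emph{Unknown orientation, $d\ge2$.} For a unit vector $w$, the vector $v=(-Y^\top w,w)$ is orthogonal to the support of $F_Y$, and $|v|^2\le2b$. By \eqref{eq:loss}, a loss of at most $t$ implies
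\begin{equation}\label{eq:tube}
|\hat\mu^{(2)}-Y\hat\mu^{(1)}|\le tr\sqrt{2b}=m_0b^{3/2}r/4\le m_0\kappa^{-1/4}/4 .
\end{equation}
Let $E_j(Y)$ be the event that \eqref{eq:tube} holds and $\hat\mu_j\ge m_0/2$. Let $\mathcal Y$ be a maximal subset of the unit ball of $\re^{d-b}$ with pairwise distances exceeding $\kappa^{-1/4}$. Comparing volumes and using $d-b\ge d/3$ gives $|\mathcal Y|\ge\kappa^{d/12}$.

For each $Y\in\mathcal Y^b$, the average over $j$ of $\Pr_{F_Y}(E_j(Y))$ is at least $3/4$, by \eqref{eq:most} and \eqref{eq:tube}. We can therefore fix $j$, and all columns other than the $j$th, so that the average over $y_j\in\mathcal Y$ is at least $3/4$. The resulting $|\mathcal Y|$ events are disjoint, because two of them together would force $|y_j-y_j'|\,m_0/2\le m_0\kappa^{-1/4}/2$. Moving the $j$th atom to $0$ gives the same distribution for every $y_j$. Summing Lemma~\ref{lem:transfer}(i) over $y_j$ and using Jensen's inequality, we find
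\[
1\ge e^{-g(4np)}\kappa^{d/12}/4 .
\]
Thus $np\gtrsim\pi(d\log\kappa)$, which completes the bound for $d\ge2$.

\medskip\noindent\emph{Unknown scale, $d=1$.} For integers $0\le i\le\log_4\kappa$, put mass $p$ at $4^{-i}/\sqrt p$ and the rest at $0$. The second moment is $16^{-i}\in[r^2,1]$ and the mean is $\mu_i=4^{-i}\sqrt p$. A loss of at most $t$ places $\hat\mu$ in $[\mu_i/2,3\mu_i/2]$, and these intervals are disjoint. Lemma~\ref{lem:transfer}(i) gives $1\ge e^{-g(4np)}(\log_4\kappa)/4$. Thus $np\gtrsim\pi(\log\log\kappa)$.

\medskip\noindent\emph{The remaining claims.} Suppose only that $t\le1$. Point masses spaced $3r$ apart along a diameter of the unit ball give at least $\kappa/3$ disjoint success events. Comparing each with one fixed dataset through \eqref{eq:group} yields $1\ge e^{-g(n)}(7/8)^2\kappa/3$. Hence $n\gtrsim\pi(\log\kappa)$.

Finally, let $F$ satisfy Condition~\ref{cond:bounds} with $s=d$ and with $R/\sqrt2$ in place of $R$. The mixture $(1-a)F+a\,\mathcal N(\mu,\Sigma+r^2I/a)$ has mean $\mu$ and covariance $\Sigma_r$, which lies between $r^2I$ and $R^2I$. Its samples can be coupled to equal those of $F$ with probability at least $1-na$. Letting $a\to0$, a Mahalanobis guarantee on the subclass implies the hypothesis of the theorem with $R/\sqrt2$ in place of $R$.
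\end{proof}

\section{Proofs for the univariate estimator}\label{app:uni}
\begin{proof}[Proof of Lemma~\ref{lem:search}]
Let $N(y)=\#\{i:y_i>y\}$ and $p(y)=\frac12\psi(N(y)/m-2)$. Let $f_0$ be the uniform density on $[a-1,b+1]$. For $j=1,\dots,J$, let $c_j$ be the median of $f_{j-1}$, draw a sign $Q_j$ with mean $p(c_j)$, and set
\[
f_j(y)=f_{j-1}(y)\{1+Q_j\sign(y-c_j)/10\}.
\]
This is again a density. Return a median of $c_1,\dots,c_J$.

Each value of $Q_j$ has conditional probability at least $1/4$, and changing one entry alters that probability by at most $1/(4m)$. Each step is thus $(1/m)$-PDP. The whole procedure is $(J/m)$-PDP and $J/(2m^2)$-zCDP, which is within a quarter of the budget.

Let $y^*=\min\{y:N(y)\le2m\}\in[a,b]$. Call $y$ good if $N(y+1)\le3m$ and $N(y-1)\ge m$. The good points form an interval. The product $p(y)\psi(y^*-y)$ is always nonnegative, and it equals $1/2$ when $y$ is not good. The average of $\sign(y-c)$ over $y\in[y^*-1,y^*+1]$ is $\psi(y^*-c)$. By Jensen's inequality, and $\log(1+x)\ge x-x^2$ for $|x|\le1/10$,
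\[
0\ge\frac12\int_{y^*-1}^{y^*+1}\log f_J\ge-\log(b-a+2)+\frac1{10}\sum_jQ_j\psi(y^*-c_j)-\frac J{100}.
\]
The Azuma--Hoeffding inequality now shows that, with probability at least $1-e^{-L}$,
\[
\sum_jp(c_j)\psi(y^*-c_j)\le10\log(b-a+2)+J/10+\sqrt{2JL}<J/4 .
\]
More than half of the $c_j$ are then good, and so is their median.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uni}]
Choose $C_1$ and $C$ large, and then $c$ small. Then $5n\zeta<k<n/4$, and both searches meet the hypothesis of Lemma~\ref{lem:search}. Each uses a quarter of the budget, and Step~3 uses half. This proves privacy.

Let $\tau=\sigma/\sqrt\zeta+\gamma$, and let $X_i^\tau$ be the projection of $X_i$ onto $[\mu-\tau,\mu+\tau]$. Let $\mathcal J$ consist of the corrupted indices and those with $X_i\notin[\ell,u]\cap[\mu-\tau,\mu+\tau]$. A clean point falls outside this intersection with probability at most $2\zeta$. By \eqref{eq:chernoff} and Bernstein's inequality, with probability at least $1-3e^{-L}$,
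\[
|\mathcal J|\le\eta n+4n\zeta+L<k,\qquad
\Big|\sum_i(X_i^\tau-\mu)\Big|\le\frac{n\sigma^2}{\tau}+\sigma\sqrt{2nL}+2\tau L\lesssim n\zeta\tau .
\]
Outside a further event of probability $3e^{-L}$, both searches succeed and $|Z|\le k$. The total failure probability is at most $\delta$.

The first search leaves at least $n/4$ of the $x_i$ at or below $\theta+\gamma$, and at least $n/4$ above $\theta-\gamma$. Projecting its output onto $[\ell,u]$ preserves both facts. Each of these two sets contains an index outside $\mathcal J$, so $|\theta-\mu|\le2\tau$.

The second search leaves at least $k$ indices with $\gamma\vee|x_i-\theta|>w/e^2$. One of them is outside $\mathcal J$, so $w\le3e^2\tau$. It also leaves at most $3k$ indices with $|x_i-\theta|>w$. Hence $\theta+w\psi((x_i-\theta)/w)$ equals $X_i^\tau$ for all but $4k$ indices, and it never differs from $X_i^\tau$ by more than $w+3\tau$. Therefore
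\[
|\tilde\mu_1-\mu|\lesssim\zeta\tau+\frac{4k(w+3\tau)+kw}{n}\lesssim\zeta\tau=\sigma\sqrt\zeta+\gamma\zeta .\qedhere
\]
\end{proof}

\end{document}
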